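# Communication Lower Bounds for Shortest Paths in the Hybrid Network Model and the Node-Capacitated Clique

Claude

*Autonomous unpublished manuscript*

## Abstract

The HYBRID model combines unrestricted local communication along the edges of a graph with the low-bandwidth global communication of the node-capacitated clique (NCC). Kuhn and Schneider [PODC '20] gave fast shortest paths algorithms for this model. They noted that the best known bound for the global mode alone is $\widetilde O(n)$ rounds, even for approximate distances from one source. This left open whether fast algorithms need the local mode at all.

We prove that they do. Approximating the distances from $k$ sources within a factor below 2 in unweighted graphs, or below 3 in weighted graphs, takes $\Omega(\sqrt{nk}/\log^2 n)$ rounds in NCC. Any HYBRID algorithm that solves this task in polynomially many rounds sends $\Omega(n\sqrt{nk}/\log n)$ words in total. For one source and any constant factor $\alpha$, we prove that $\widetilde\Omega(n^{1/(\lfloor\alpha\rfloor+1)})$ NCC rounds are needed, while polylogarithmically many are known to suffice in HYBRID for $\alpha>1$.

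The bounds hold for randomized algorithms whose nodes know the identifiers of their neighbors. In particular, building a BFS tree in polynomially many rounds of $\mathrm{KT}_1$ CONGEST takes $\Omega(n^{3/2}/\log n)$ messages. This answers a question of Dufoulon, Pandurangan, Robinson and Scquizzato.

## 1 Introduction

Many networks offer two ways to communicate. A phone has short-range radio links as well as a cellular connection, and a data center may add reconfigurable links to its fixed wiring. Algorithms that use both modes can be very fast. It is then natural to ask whether both are necessary, and how much traffic they have to carry.

*The Hybrid Network Model.* In the HYBRID model of Augustine et al. [5], the nodes of a connected graph $G$ have identifiers $1,\dots,n$ and work in synchronous rounds. In the *local* mode, neighbors in $G$ exchange messages of any size. In the *global* mode, each node sends and receives $O(\log n)$ messages of $O(\log n)$ bits per round, with arbitrary partners. The global mode on its own is the *node-capacitated clique* NCC [4]. There $G$ is only the input, and each node knows its incident edges.

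*Distance Computations without the Local Mode.* Kuhn and Schneider [12] solve single-source shortest paths (SSSP) exactly in $\widetilde O(n^{2/5})$ HYBRID rounds. For $k$ sources ($k$-SSP) in unweighted graphs, they obtain a $(1+\varepsilon)$-approximation in $\widetilde O(n^{0.397}/\varepsilon+\sqrt k)$ rounds. Later work lowered the second bound to $\widetilde O(n^{1/3}/\varepsilon+\sqrt k)$ [7] and reached polylogarithmic time for $(1+\varepsilon)$-approximate SSSP [8].

The local mode alone can need linear time for these problems. For the global mode alone, [12] observes that all-pairs distances take $\widetilde\Omega(n)$ rounds, because each node has that much to learn. For approximate SSSP, [12] records only that no algorithm faster than $\widetilde O(n)$ is known. Counting output bits gives $\widetilde\Omega(k)$ rounds for $k$ sources, which says nothing for one source.

The usual two-party reductions do not give a superlinear bound on total communication for SSSP, since two players who split the nodes can run Dijkstra's algorithm with $O(n\log n)$ bits. Moreover, every edge is known to both of its endpoints, and graph sketches exploit this. For example, a minimum spanning tree of an arbitrarily dense graph takes only $O(\log^4 n)$ NCC rounds [4].

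### 1.1 Contributions

We measure communication in *words* of $\log n$ bits, counted over both modes. All results hold for algorithms with shared randomness and success probability at least $2/3$. Word counts are expected values on a worst-case input.

Our main tool, developed in Section 2, changes the input graph so that only a small set of nodes can notice. In Section 4 we apply it to $k$-SSP.

**Theorem 1.1.** *Let $1\le k\le n$. Fix $\alpha<2$ for unweighted graphs or $\alpha<3$ for weighted graphs. Every HYBRID algorithm that $\alpha$-approximates $k$-SSP in polynomially many rounds sends $\Omega(n\sqrt{nk}/\log n)$ words. Every NCC algorithm for this problem takes $\Omega(\sqrt{nk}/\log^2 n)$ rounds.*

Thus, for $(1+\varepsilon)$-approximation in unweighted graphs, giving up the local mode costs a factor $\widetilde\Omega(\sqrt n)$ both for $k=1$ and for $k\ge n^{2/3}$. Some restriction on the number of rounds is necessary in the first statement, because with exponential time the nodes can encode information in silence [16].

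In Section 5 we show that no constant approximation factor removes the need for the local mode.

**Theorem 1.2.** *Fix an integer $r\ge1$, and fix $\alpha<r+1$ for unweighted graphs or $\alpha<2r+1$ for weighted graphs. Every HYBRID algorithm that $\alpha$-approximates SSSP in polynomially many rounds sends $\Omega(n^{1+1/(r+1)}/\log n)$ words. Every NCC algorithm for this problem takes $\Omega(n^{1/(r+1)}/\log^2 n)$ rounds.*

Together with [8], this shows that for each constant $\alpha>1$, the problem needs polynomial time with either mode alone and only polylogarithmic time with both.

The simplest application of the tool, given in Section 3, is a tight bound for sparser graphs. Augustine et al. [4] perform BFS in $O((a+D+\log n)\log n)$ NCC rounds on graphs of arboricity $a$ and diameter $D$. They expect that linear dependence on $a$ is necessary for many problems. We confirm this for BFS distances when $a\le\sqrt n$, up to logarithmic factors.

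**Theorem 1.3.** *Let $1\le a\le\sqrt n$ and $\alpha<2$. Every NCC algorithm that $\alpha$-approximates SSSP on unweighted graphs of arboricity at most $a$ and diameter at most 8 takes $\Omega(a/\log^2 n)$ rounds.*

Finally, Dufoulon et al. [10] ask whether a BFS tree can be built with $\widetilde O(n)$ messages in polynomially many rounds of $\mathrm{KT}_1$ CONGEST. In that model nodes know their neighbors' identifiers and send $O(\log n)$-bit messages along edges. The answer is no.

**Corollary 1.4.** *Constructing a BFS tree from a given root in polynomially many rounds of $\mathrm{KT}_1$ CONGEST takes $\Omega(n^{3/2}/\log n)$ messages.*

We do not claim that Theorems 1.1 and 1.2 are tight. For exact SSSP in NCC on general graphs, a gap remains between our $\widetilde\Omega(\sqrt n)$ and the upper bound $\widetilde O(n)$.

### 1.2 Related Work

*Hybrid Communication Networks.* Known HYBRID lower bounds include $\widetilde\Omega(\sqrt k)$ rounds for $k$-SSP [5, 12], refinements for individual topologies [8], and $\widetilde\Omega(n^{1/3})$ rounds for diameter and radius [12, 1]. They use long paths to keep information from traveling locally. Our bounds charge for local messages as well and need no long paths.

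*Global Communication Networks.* The closest earlier work is by Robinson [16], who proves superlinear communication bounds and polynomial NCC bounds for constructing sparse spanners. As in his construction, we use random identifiers to hide a few important edges among many unimportant ones. His proof measures what a node must learn in order to output its important edges. In SSSP a node outputs only $O(\log n)$ bits, so a different argument is needed. We know of no earlier polynomial lower bound in the literature for approximate SSSP in NCC.

*Local Communication Networks.* If nodes do not know their neighbors, $\Omega(|E|)$ messages are needed even for broadcast [13]. If they do, this remains true for comparison-based algorithms [6]. However, King, Kutten and Thorup [11] build spanning trees with $\widetilde O(n)$ messages, using cancellation as in graph sketches [2]. Two-party reductions give strong $\mathrm{KT}_1$ bounds for some exact optimization problems [9].

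*Lower Bound Techniques.* One-round sketching lower bounds [14, 3] use graphs in which a few nodes see many edges but have little total bandwidth. Our exempt nodes play a similar role for many-round algorithms. The entropy estimate in Lemma 2.4 is of the kind used for set disjointness [15], and the random split in Lemma 2.5 resembles the symmetrization of [17].

### 1.3 Preliminaries

*General Definitions.* Logarithms are binary, and $n$ is sufficiently large. Graphs are undirected, and $d(u,v)$ is the weighted distance. Standard estimates are listed in Appendix A.

*Problem Definitions.* In $\alpha$-approximate $k$-SSP, each node $v$ outputs for each source $s$ an estimate in $[d(s,v),\alpha\, d(s,v)]$. The sources have identifiers $1,\dots,k$. Initially a node knows $n$, $k$, its own identifier, its neighbors' identifiers and its edge weights.

Our word bounds allow any node to send any message to any other node, so they cover HYBRID, NCC and CONGEST. A message of $j$ bits counts as $\max\{1,\lceil j/\log n\rceil\}$ words. If the model drops excess messages, we fix a deterministic rule for doing so.

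*Random Instances.* We describe graphs on a fixed set of $n$ *positions*, of which $k$ are the sources. The remaining identifiers are assigned to the other positions by a uniformly random bijection $\sigma$, independent of the graph. Nodes are not told their positions.

Edges at a source have weight 1, and all other edges have weight $W$. Hence a node's input is determined by its identifier and those of its neighbors. The unweighted case is $W=1$. A graph is *valid* if the algorithm is required to handle it. Outside Section 3, this means that it is connected.

## 2 Rewiring the Input Graph

Ideally, we would add an edge that shortens some distance without changing any message. This is too much to ask, since a few words per node suffice to detect a change in the edges across a cut [2].

Instead, we declare a small set $Q$ of nodes *exempt* and preserve only the behavior of the others. An endpoint of the new edge can then cancel its effect by changing its own edges to $Q$. We first show that the communication of $Q$ limits how many such changes are possible. We then show that a node which communicates little can cancel most new edges.

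### 2.1 Records and Imitation

Fix the algorithm's random bits, the assignment $\sigma$, and a threshold $\Delta$. The *verdict* of a node for a source is one bit, which says whether its estimate is below $\Delta$.

**Definition 2.1.** The *record* of a node lists the messages it sends and receives, each with its round, mode and partner, followed by its $k$ verdicts. The *transcript* $\pi(G)$ of a valid graph $G$ is the tuple of all records.

A position $u$ *fits* a record $\rho$ in a graph $G'$ if the following holds: when $u$ is run on its input from $G'$ and is given the incoming messages of $\rho$, it produces exactly the outgoing messages and verdicts of $\rho$. If this run is undefined, $u$ does not fit. A graph $G'$ *imitates* a transcript $\pi$ if every position outside $Q$ fits its record from $\pi$ in $G'$. Let $I(\pi)$ be the set of graphs that imitate $\pi$.

Whether $u$ fits $\rho$ depends only on the edges at $u$. An imitating graph need not be valid.

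We encode records by a prefix-free code, so at most $2^S$ records have length at most $S$. For a polynomial-time execution that sends $M$ words, the natural encoding has total length at most
$$c_0M\log n+2nk,\tag{1}$$
where $c_0$ is a constant. In $T\le n$ rounds of NCC, each record has length $O(T\log^2n+k)$. When taking expectations, we count records as empty on invalid graphs.

**Lemma 2.2.** *Let $\mu$ be a distribution on graphs. Let $\mathcal G$ be a set of valid graphs, in each of which the records of $Q$ have total length at most $B$. Put $\mathcal G_\pi=\{G\in\mathcal G:\pi(G)=\pi\}$. If $\mu(I(\pi))\ge\Lambda\,\mu(\mathcal G_\pi)$ whenever $\mathcal G_\pi\neq\emptyset$, then $\Lambda\,\mu(\mathcal G)\le 2^B$.*

*Proof.* Suppose that one graph $G'$ imitates two transcripts that agree on $Q$. We show by induction on the rounds that they are equal.

Assume they agree before round $i$. The messages sent by $Q$ in round $i$ agree by assumption. Any other node has the same input, taken from $G'$, and the same history in both transcripts, so it sends the same messages too. Hence the messages delivered in round $i$ agree. After the last round, the verdicts agree for the same reasons.

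For graphs in $\mathcal G$, the records of $Q$ take at most $2^B$ values. So every graph lies in at most $2^B$ of the sets $I(\pi)$ with $\mathcal G_\pi\ne\emptyset$. Summing over these $\pi$ gives $\Lambda\mu(\mathcal G)\le\sum_\pi\mu(I(\pi))\le2^B$. ∎

From now on $\sigma$ is random again. The following observation will show that the exempt nodes carry only their share of the communication.

**Fact 2.3.** *Suppose that swapping two non-source positions preserves the distribution of $G$. Then swapping them in both $G$ and $\sigma$ preserves the distribution of $(G,\sigma)$ and does not change the network seen by the algorithm. In particular, the two positions have identically distributed records.*

### 2.2 Cancelling the Effect of an Edge

The inputs that fit a record form an arbitrary subset $F$ of a Boolean cube, so we begin with a statement about such sets.

For $z\in\{0,1\}^m$ and $H\subseteq[m]$, let $C(z,H)$ be the subcube of points that agree with $z$ outside $H$. Let $P(z,H)$ be the fraction of this subcube that lies in $F$. Write $z\oplus v$ for $z$ with coordinate $v$ flipped. A coordinate $v\notin H$ is *$\eta$-rigid* for $(z,H)$ if
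$$P(z\oplus v,H)<(1-\eta)P(z,H).$$
So if $v$ is not rigid, flipping it leaves nearly as many ways to reach $F$ by changing the coordinates in $H$.

The next lemma says that for random $H$, few coordinates are rigid unless $P(z,H)$ is tiny. The failure probability is exponentially small. This permits a union bound over all records, which is how we handle adaptive algorithms.

**Lemma 2.4.** *Fix $F\subseteq\{0,1\}^m$, $z_0\in\{0,1\}^m$, $\eta\in(0,\frac12]$ and $L\ge1$. Let $H$ contain each coordinate $v$ independently with probability $p_v$. Call $H$ bad if*
$$P(z_0,H)\ge2^{-L}\qquad\text{and}\qquad\sum_{v\ \eta\text{-rigid for }(z_0,H)}p_v\ \ge\ R:=2^{12}L/\eta^4 .$$
*Then $H$ is bad with probability at most $2^{-L}$.*

*Proof.* Let $H_{<v}=H\cap\{1,\dots,v-1\}$. For $z\in F$, call a coordinate $v\in[m]$ *stiff* if
$$P(z\oplus v,H_{<v})\le(1-\eta/2)\,P(z,H_{<v}).$$
Let $\nu$ be the number of stiff coordinates in $H$, and let $\omega$ be the sum of $p_v$ over all stiff coordinates. Call $(z,H)$ *unusual* if
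$$z\in F,\qquad \omega\ge\eta R/4,\qquad \nu\le256L/\eta^3 .$$
We draw $H$, then draw $z$ uniformly from $C(z_0,H)$, and estimate the probability of an unusual pair in two ways.

*Lower estimate.* Fix a bad $H$ and condition on $z\in F$. Split $C(z_0,H)$ into subcubes with free coordinates $H_{<v}$. The point $z$ falls into each with probability proportional to its number of points of $F$. For a rigid $v$, summing over these subcubes gives
$$\mathbb E\left[\frac{P(z\oplus v,H_{<v})}{P(z,H_{<v})}\right]\le\frac{P(z_0\oplus v,H)}{P(z_0,H)}<1-\eta .$$
By Markov's inequality, $v$ is stiff with probability at least $1-\frac{1-\eta}{1-\eta/2}\ge\eta/2$. Consider the fraction of rigid coordinates that are stiff, weighted by $p_v$. It lies in $[0,1]$ and has mean at least $\eta/2$. Hence $\omega\ge\eta R/4$ with probability at least $\eta/4$.

Next, $z$ has entropy at least $|H|-L$. Reveal its coordinates in $H$ in decreasing order. When $z_v$ is revealed, its two values have probabilities proportional to $P(z,H_{<v})$ and $P(z\oplus v,H_{<v})$. If $v$ is stiff, one value has probability at least $\frac12+\frac\eta8$, so this conditional distribution has entropy at most $1-\eta^2/32$. The chain rule gives $\mathbb E\nu\le32L/\eta^2$. Thus $\nu>256L/\eta^3$ has probability at most $\eta/8$.

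For a bad $H$, the event $z\in F$ has probability at least $2^{-L}$. Therefore
$$\Pr[\text{unusual}]\ge\Pr[H\text{ bad}]\cdot2^{-L}\cdot\eta/8 .$$

*Upper estimate.* Now fix $z\in F$. Given $z$, the events $v\in H$ are independent. Their probabilities are 1 where $z$ differs from $z_0$, and $\frac{p_v/2}{1-p_v/2}$ elsewhere. In both cases they are at least $p_v/2$.

Reveal $H$ in increasing order. Whether $v$ is stiff is known before we reveal whether $v\in H$. Each stiff $v$ multiplies $2^{-\nu}e^{\omega/4}$ by a factor whose conditional mean is at most $(1-p_v/4)e^{p_v/4}\le1$. So $\mathbb E[2^{-\nu}e^{\omega/4}\mid z]\le1$, and Markov's inequality yields
$$\Pr[\text{unusual}]\le2^{256L/\eta^3}e^{-\eta R/16}=(2/e)^{256L/\eta^3}\le2^{-100L/\eta^3}.$$
Combining the estimates, $\Pr[H\text{ bad}]\le(8/\eta)\,2^{L-100L/\eta^3}\le2^{-L}$. ∎

We translate this to networks. Consider a position $u$, a record $\rho$, and a set $H$ of other positions, which we call a *buffer* of $u$. Let $P_u(G,H)$ be the probability that $u$ fits $\rho$ after each pair $uh$ with $h\in H$ is redrawn as an edge or a non-edge by a fair coin. Write $G\oplus uv$ for $G$ with the pair $uv$ toggled. A position $v\notin H\cup\{u\}$ is *$\eta$-rigid for $u$* if
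$$P_u(G\oplus uv,H)<(1-\eta)P_u(G,H).$$
Put $\kappa_\eta=3\cdot2^{12}/\eta^4$.

**Lemma 2.5.** *Fix the algorithm's random bits, $u$, $\rho$, $\eta\in(0,\frac12]$ and $L\ge1$. Let $H\neq\emptyset$ and $T$ be disjoint sets of non-source positions other than $u$. Let $G$ be a random graph, independent of $\sigma$, in which the pairs between $u$ and $H$ are fair coins, independent of each other and of all other pairs.*

*(a) With probability at most $2^{-L}$, $u$ fits $\rho$ in $G$ and $P_u(G,H)<2^{-L}$.*

*(b) With probability at most $2n^22^{-L}$, we have $P_u(G,H)\ge2^{-L}$ and more than $\kappa_\eta L(1+|T|/|H|)$ positions of $T$ are $\eta$-rigid for $u$.*

*Proof.* For (a), condition on $\sigma$ and on all pairs except those between $u$ and $H$. Then $P_u(G,H)$ is fixed, and it equals the probability that $u$ fits $\rho$.

For (b) we may assume $|H|\ge18L$, since otherwise the stated number exceeds $|T|$. By Hoeffding's inequality, except with probability $2e^{-|H|/18}\le2\cdot2^{-L}$, at least a third of $H$ are neighbors of $u$ and at least a third are not. Fix such a graph $G$.

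Let $D=H\cup T$. Let $D_1$ be the set of neighbors of $u$ in $D$, and let $D_0=D\setminus D_1$. Condition on $\sigma$ outside $D$ and on the two sets $\sigma(D_0)$ and $\sigma(D_1)$. This fixes the identifier and the input of $u$. Let $z_0\in\{0,1\}^{\sigma(D)}$ be the part of the input that concerns $\sigma(D)$. Let $F$ be the set of replacements for $z_0$ with which $u$ fits $\rho$. Both are now fixed.

The set $\sigma(H)$ is still random. For $i=0,1$ independently, it contains a uniformly random subset of $\sigma(D_i)$ of size $|H\cap D_i|$. We obtain the same distribution by sampling each identifier in $\sigma(D_i)$ independently with probability
$$\frac{|H\cap D_i|}{|D_i|}\ge\frac{|H|}{3|D|}$$
and conditioning on both sample sizes being equal to their means. That condition has probability at least $1/n^2$.

If the event in (b) occurs, the sampling probabilities of the rigid identifiers sum to more than
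$$\kappa_\eta L\,\frac{|D|}{|H|}\cdot\frac{|H|}{3|D|}=2^{12}L/\eta^4 .$$
So $\sigma(H)$ is bad in the sense of Lemma 2.4, which has conditional probability at most $n^22^{-L}$. ∎

In the applications, $\rho$ is the record of $u$ in the transcript under consideration. In Sections 3 and 4 we take $\eta=\frac12$ and write $\kappa=\kappa_{1/2}$.

## 3 Graphs of Small Arboricity

In our first application, every new edge has one exempt endpoint. Only the other endpoint has to cancel it, so different nodes can be treated independently.

*Proof of Theorem 1.3.* Let $t=\lfloor a/2\rfloor$ and $S=t/(8\kappa)$. If $S<4\log n$, the claim holds because at least one round is needed. Otherwise, assume that all records have length at most $S$ on all valid inputs. We derive a contradiction, which gives the bound $\Omega(S/\log^2n)$ on the number of rounds.

Take a source $s$, sets $X$ and $Y'$ of $t$ positions each, and a set $Y$ of the remaining $N\ge n/2$ positions. Join $s$ to all of $X$. Independently, make each pair in $Y\times Y'$ an edge with probability $\frac12$, and each pair in $X\times Y$ an edge with probability $q=1/(2t)$. Call this distribution $\mu$.

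A node $y\in Y$ is *far* if it has no neighbor in $X$. Far nodes have distance at least 4 from $s$, and the other nodes of $Y$ have distance 2. With $\Delta=4$, correct verdicts therefore identify the far nodes. Let $Q=X\cup Y'$, and use $Y'$ as the buffer of every $y\in Y$.

With probability $2/3-o(1)$, all of the following hold.

1. $G$ is valid and all estimates are correct.
2. At least $N/3$ nodes are far.
3. For each $y\in Y$, at most $t/2$ positions of $X$ are rigid.

For (1), the graph is a union of $2t\le a$ stars. With probability $1-o(1)$, every node of $Y$ has a neighbor in $Y'$, any two nodes of $Y'$ have a common neighbor, and some node of $Y$ is not far. Some node of $Y'$ is then within distance 4 of all nodes. For (2), the nodes of $Y$ are far independently, each with probability at least $\frac12$. For (3), apply both parts of Lemma 2.5 with $L=2S$ to all $y$ and all records of length at most $S$. The failure probability is at most $n2^S\cdot3n^22^{-2S}=o(1)$.

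Fix $\sigma$ and the random bits so that the set $\mathcal G$ of graphs with these properties has $\mu(\mathcal G)\ge\frac13$. The *frame* of a graph is its restriction to the pairs outside $Y\times Y'$. If $G\in\mathcal G_\pi$ has frame $f$, then the graphs of $\mathcal G_\pi$ with this frame have measure at most
$$m_f=\mu(f)\prod_{y\in Y}P_y(G,Y').$$

For each far node, either add nothing or add one edge to a non-rigid position of $X$. An added edge multiplies the probability of the frame by $q/(1-q)\ge q$, and it multiplies $P_y$ by at least $\frac12$. So the imitating graphs with the resulting frames have total measure at least
$$m_f\left(1+\frac t2\cdot\frac q2\right)^{N/3}=m_f\,(9/8)^{N/3}.$$
We can recover $f$ from a resulting frame by deleting the edges between $X$ and the nodes that $\pi$ declares far. Hence different $f$ give disjoint sets of imitating graphs. Lemma 2.2 now gives
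$$\tfrac13(9/8)^{n/6}\le2^{2tS}\le2^{n/(16\kappa)},$$
which is false. ∎

## 4 Lower Bound for $k$-SSP

The graphs of Section 3 do not give a bound on total communication, because an algorithm can let the few nodes of $X$ talk a lot. We now make all classes large and hide the exempt nodes inside two of them. Both endpoints of a new edge then have to cancel it, and each node may have to cancel up to $k$ new edges.

### 4.1 The Hard Graphs

Let $\delta>0$ be a sufficiently small absolute constant. We may assume $k\le\delta^2n/16$. For larger $k$, we ignore all but the first $\lfloor\delta^2n/16\rfloor$ sources and lose only a constant factor. Set
$$S=\sqrt{nk},\qquad L=4S,\qquad t=\lceil200\kappa L\rceil,\qquad N=k\lfloor n/(5k)\rfloor .$$
Then $k\le\delta S/4$, $n/6\le N\le n/5$, and $t\le801\kappa S\le N$.

Besides the sources $s_1,\dots,s_k$, take four classes $X,X',Y,Y'$ of $N$ positions each. Attach all remaining positions to $s_1$ as leaves. Split $X$ into equal groups $X_1,\dots,X_k$, and join $s_i$ to all of $X_i$. The distribution $\mu$ adds further edges independently:

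- each pair in $X\times X'$ or $Y\times Y'$ is an edge with probability $\frac12$;
- each pair in $X\times Y$ is an edge with probability $q=k/(2N)$.

The graph is connected with probability $1-o(1)$.

A *slot* is a set $X_i\times\{y\}$ with $y\in Y$. It is *empty* if it contains no edge. The $Nk$ slots are empty independently, each with probability at least $\frac12$.

**Fact 4.1.** *If the slot $X_i\times\{y\}$ is empty, then $d(s_i,y)\ge3W+1$. Otherwise $d(s_i,y)=W+1$.*

Indeed, a simple path from $s_i$ to $y$ first enters $X_i$ and then $X'\cup Y$. If it has not reached $y$, it next enters $X\cup Y'$ and needs at least one more edge of weight $W$.

Choose $W$ so that $\alpha(W+1)<\Delta:=3W+1$. The choice $W=1$ works for $\alpha<2$, and a large constant works for $\alpha<3$. Correct verdicts then identify the empty slots.

Fix sets $Q_X\subseteq X'$ and $Q_Y\subseteq Y'$ of size $t$, and let $Q=Q_X\cup Q_Y$. The nodes of $X$ use the buffer $Q_X$, and the nodes of $Y$ use $Q_Y$. We omit the buffer from the notation and write $P_u(G)$.

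### 4.2 Proof of Theorem 1.1

Suppose that the algorithm sends at most $\delta nS/(2c_0\log n)$ words in expectation on every valid input. By (1), the expected total length of the records is at most $\delta nS$. Call a node *quiet* if its record has length at most $S$, and *loud* otherwise.

**Lemma 4.2.** *With probability at least $\frac13$, all of the following hold.*

1. *$G$ is connected, all estimates are correct, and at least $Nk/3$ slots are empty.*
2. *At most $10\delta n$ nodes are loud, and the records of $Q$ have total length at most $B=60\delta tS$.*
3. *Every quiet $u\in X\cup Y$ has $P_u(G)\ge2^{-3S}$.*
4. *Let $u\in X\cup Y$ be quiet, and let $Z\subseteq X\times Y$ be any set of at most $k$ pairs at $u$ with $P_u(G\cup Z)\ge2^{-L}$. Then in $G\cup Z$, at most $N/100$ positions of the opposite class ($Y$ or $X$) are rigid for $u$.*

*Proof.* Item 1 has probability at least $2/3-o(1)$.

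The expected number of loud nodes is at most $\delta n$. By Fact 2.3, the expected total length of the records of $Q$ is at most $(t/N)\delta nS\le6\delta tS$. So item 2 fails with probability at most $1/5$, by Markov's inequality.

For items 3 and 4, apply Lemma 2.5(a) with parameter $3S$ to $G$, and Lemma 2.5(b) with parameter $L$ to each $G\cup Z$. Note that $\kappa L(1+N/t)\le N/100$. For each $u$, there are at most $2^S$ quiet records and at most $(en/k)^k\le2^{2S}$ sets $Z$. The total failure probability is at most
$$n2^S\left(2^{-3S}+2^{2S}\cdot2n^22^{-4S}\right)=o(1).\qquad∎$$

Fix $\sigma$ and the random bits so that the set $\mathcal G$ of graphs with these four properties has $\mu(\mathcal G)\ge\frac13$. Let $J=\lceil Nk/200\rceil$.

**Lemma 4.3.** *If $\mathcal G_\pi\ne\emptyset$, then $\mu(I(\pi))\ge2^J\mu(\mathcal G_\pi)$.*

*Proof.* Call a pair *open* if it lies in a slot that $\pi$ declares empty. There are at least $N^2/3$ open pairs, and no graph in $\mathcal G_\pi$ contains one.

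The *frame* of a graph is now its restriction to the pairs outside $(X\times Q_X)\cup(Y\times Q_Y)$. Let $G\in\mathcal G_\pi$ have frame $f$, and let $Z$ be a set of open pairs. In any graph with frame $f\cup Z$, the non-exempt nodes outside $X\cup Y$ have the same inputs as in $G$. The buffer pairs of different nodes of $X\cup Y$ are independent. So the imitating graphs with frame $f\cup Z$ have measure exactly
$$m_f(Z)=\mu(f)\Big(\frac q{1-q}\Big)^{|Z|}\prod_{u\in X\cup Y}P_u(G\cup Z).$$
The graphs of $\mathcal G_\pi$ with frame $f$ have measure at most $m_f(\emptyset)$. Moreover, $f\cup Z$ determines both $f$ and $Z$. It therefore suffices to prove $\sum_Zm_f(Z)\ge2^Jm_f(\emptyset)$.

Call $Z$ *admissible* if it touches no loud node and every $u\in X\cup Y$ satisfies
$$\deg_Z(u)\le k\qquad\text{and}\qquad P_u(G\cup Z)\ge2^{-\deg_Z(u)}P_u(G).$$
The empty set is admissible, and an admissible set has $m_f(Z)\ge(q/4)^{|Z|}m_f(\emptyset)$.

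Let $Z$ be admissible with $|Z|<J$. Every quiet $u\in X\cup Y$ has $P_u(G\cup Z)\ge2^{-k-3S}\ge2^{-L}$, so item 4 of Lemma 4.2 applies to it. An open pair extends $Z$ to a larger admissible set unless it is one of the following:

- a pair of $Z$, of which there are at most $N^2/100$;
- a pair at a loud node, at most $10\delta nN\le N^2/100$;
- a pair at a node with $\deg_Z=k$, at most $(2|Z|/k)N\le N^2/100$;
- a pair in which one endpoint is quiet and the other is rigid for it, at most $2N^2/100$.

This leaves at least $N^2/4$ extensions. Hence there are at least $(N^2/4)^J/J!$ admissible sets of size $J$. Using $J!\le J^J$ and $J\le Nk/100$, we obtain
$$\sum_Z\frac{m_f(Z)}{m_f(\emptyset)}\ge\left(\frac{N^2q}{16J}\right)^J=\left(\frac{Nk}{32J}\right)^J\ge2^J.\qquad∎$$

*Proof of Theorem 1.1.* Lemmas 2.2 and 4.3 give $2^J/3\le2^B$. But $J\ge nk/1200$, whereas $B\le50000\,\kappa\delta\,nk$. For small $\delta$ this is a contradiction, which proves the bound on words.

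An NCC algorithm with $T$ rounds sends $O(Tn\log n)$ words. If $T\le n$, the bound on words applies and gives $T=\Omega(\sqrt{nk}/\log^2n)$. If $T>n$, there is nothing to prove. ∎

### 4.3 Implied Results for Local Communication

The global mode carries $O(n\log n)$ words per round. A fast HYBRID algorithm must therefore send the required words locally. This applies to any improvement of the two algorithms of [12] quoted in the introduction, for $\varepsilon<1$.

**Corollary 4.4.** *For $k$ and $\alpha$ as in Theorem 1.1, a HYBRID algorithm with $o(\sqrt{nk}/\log^2n)$ rounds sends $\Omega(n\sqrt{nk}/\log n)$ words over local edges.*

*Proof of Corollary 1.4.* Given a BFS tree, each node notifies its parent, and depths are then passed down from the root. This takes $O(n)$ further messages and rounds, and it solves unweighted SSSP exactly. Apply Theorem 1.1 with $k=1$. ∎

## 5 Lower Bound for Every Constant Approximation Factor

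In Section 4 the nodes of $Y$ share a buffer. This keeps them close to each other and limits the approximation factor. We now place them $r$ hops away from the exempt nodes. A node cancels a new edge by changing its edges to $t$ children, each child does the same, and so on until the changes reach $Q$.

Some children cannot cancel a change, so their parent must leave those edges alone. The failure probability in Lemma 2.5 is small enough for a union bound over which children these are.

The case $r=1$ of Theorem 1.2 is contained in Theorem 1.1, so let $r\ge2$.

### 5.1 The Hard Graphs

We use constants $C\ge1$ and $\beta,\delta>0$, which depend only on $r$ and are chosen below. Set
$$S=\beta n^{1/(r+1)},\quad t=\lceil CS\rceil,\quad b=t^{r-1},\quad K=\Big\lfloor\frac{n-1}{(r+3)b}\Big\rfloor,\quad N=Kb .$$
For large $n$ we have $N\ge n/(r+4)$ and $t\le b\le N$.

Take a source $s$, two classes $X',Y'$ of size $N$, and $K$ *legs*. Each leg has layers $0,1,\dots,r$ of $b$ positions each. Join $s$ to layer 0 of every leg, and attach all leftover positions to $s$ as leaves. In leg $\ell$, mark a position $x_\ell$ in layer 0 and a position $y_\ell$ in layer 1.

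The distribution $\mu$ makes each of the following pairs an edge independently with probability $\frac12$:

- the pairs between layer 0 of a leg and $X'$;
- the pairs between layers $j$ and $j+1$ of the same leg, for $1\le j<r$;
- the pairs between layer $r$ of a leg and $Y'$;
- the pair $x_\ell y_\ell$ of each leg, which we call its *chord*.

Thus $\mu$ is uniform on its support. The graph is connected with probability $1-o(1)$.

**Fact 5.1.** *If leg $\ell$ has its chord, then $d(s,y_\ell)=W+1$. Otherwise $d(s,y_\ell)\ge(2r+1)W+1$.*

Indeed, without the chord every path from $s$ to $y_\ell$ meets $Y'$. Reaching $Y'$ costs at least $(r+1)W+1$, and descending to $y_\ell$ costs at least $rW$.

Choose $W$ so that $\alpha(W+1)<\Delta:=(2r+1)W+1$. The choice $W=1$ works for $\alpha<r+1$, and a large constant works for $\alpha<2r+1$. Correct verdicts then determine which chords are present.

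Fix sets $Q_X\subseteq X'$ and $Q_Y\subseteq Y'$ of size $t$, and let $Q=Q_X\cup Q_Y$. In each leg, fix a complete $t$-ary tree of positions with root $y_\ell$ and with $t^{j-1}$ positions in layer $j$, for $1\le j\le r$. Its parent–child pairs need not be edges of $G$. The tree positions and the positions $x_\ell$ are *active*.

Each active position $u$ has a buffer $H_u$ of size $t$ and a parent $u^\uparrow$. The buffer is the set of children for an inner tree position, $Q_Y$ for a leaf, and $Q_X$ for $x_\ell$. The parent is the tree parent, except that $y_\ell^\uparrow=x_\ell$ and $x_\ell^\uparrow=y_\ell$. Let $T_u$ be the layer of the leg that contains $u^\uparrow$.

### 5.2 Passing Changes down a Tree

The *subtree* of an active position consists of the position and its tree descendants. The subtree of $x_\ell$ is $\{x_\ell\}$. Let $E_u$ consist of the pair $uu^\uparrow$ and all pairs $wh$ with $w$ in the subtree of $u$ and $h\in H_w$. The *frame* of a graph is its restriction to the pairs that lie in no $E_u$.

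Fix $\sigma$, the random bits, a transcript $\pi$ and a frame $f$. Let $\mathcal A_u$ be the set of assignments to $E_u$ that, together with $f$, make every position in the subtree of $u$ fit its record. From the leaves upward, we build a random matching $\mathcal M_u$ on $\mathcal A_u$ in which partners differ on $uu^\uparrow$.

We first define *cells* of assignments to $E_u\setminus\{uu^\uparrow\}$.

- If $H_u\subseteq Q$, there is one cell, which contains all assignments. Put $H'=H_u$.
- Otherwise, $E_u\setminus\{uu^\uparrow\}$ is the disjoint union of the sets $E_c$ over the children $c$. Each $\mathcal M_c$ splits $\mathcal A_c$ into blocks of size one or two. A cell is a product of blocks, one for each child. Let $H'$ be the set of children whose block has size two.

In both cases, the elements of a cell correspond bijectively to the assignments to the pairs between $u$ and $H'$. Consider the elements of $\mathcal A_u$ that extend an element of the cell, and divide them into two sides according to the value of $uu^\uparrow$. Choose a uniformly random maximum matching between the two sides. The union over all cells is $\mathcal M_u$. All these choices are independent, also across different $\pi$ and $f$.

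For a valid graph $G$, use the matchings that belong to its transcript and frame. Call an active position $u$ *free* if the restriction of $G$ to $E_u$ is matched in $\mathcal M_u$. Exempt positions always count as free. Let $H'_u$ be the set of free positions in $H_u$. Counting the two sides gives the following.

**Fact 5.2.** *Given $G$, $\sigma$, the random bits and the matchings below $u$, the position $u$ is free with probability*
$$\min\left\{1,\ \frac{P_u(G\oplus uu^\uparrow,H'_u)}{P_u(G,H'_u)}\right\}.$$

The choices in different subtrees are independent. By induction, the conditional distribution of $H'_u$ therefore depends only on the network seen by the algorithm, its random bits, and the identifiers assigned to the subtree of $u$ and to $Q$.

We say that $u$ *fails* if $G$ is valid, the leg of $u$ has no chord, and $u$ is not free. Let $\varepsilon_j$ be the probability of failing, averaged over the active positions in layer $j$ of all legs. This probability is over $G$, $\sigma$, the random bits and the matchings. As before, a node is *quiet* if its record has length at most $S$, and *loud* otherwise. Let $h_2$ be the binary entropy function.

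**Lemma 5.3.** *Suppose that the expected total length of the records is at most $\delta nS$. Then for all constants $\eta,\xi\in(0,\frac12]$ and all $0\le j\le r$,*
$$\varepsilon_j\le\frac{\varepsilon_{j+1}}\xi+(r+4)\delta+3\kappa_\eta\Big(h_2(\xi)+\frac2C\Big)+\eta+o(1),$$
*where the first term is omitted for $j=0$ and $j=r$.*

*Proof.* Let $L=h_2(\xi)t+2S$ and $\theta=3\kappa_\eta L/t$, so that $\theta\le3\kappa_\eta(h_2(\xi)+2/C)$. In this proof, rigid means $\eta$-rigid for $u$ with buffer $H'_u$. If $u$ fails, one of the following five cases occurs. We bound the probability of each, jointly with the event that $G$ is valid and the leg of $u$ has no chord.

*Case 1: more than $\xi t$ positions of $H_u$ are not free.* This is impossible for $j\in\{0,r\}$. Otherwise, Markov's inequality bounds the average probability by $\varepsilon_{j+1}/\xi$.

*Case 2: $u$ is loud.* Conditioned on the absence of the chord, $\mu$ is invariant under permutations of each layer of the leg. The expected number of loud nodes is at most $\delta n$. By Fact 2.3, the average probability is at most $\delta n/(Kb)\le(r+4)\delta$.

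*Case 3: neither of the above holds, and more than $\theta b$ positions of $T_u$ are rigid.* There are at most $2^S$ quiet records and at most $2^{h_2(\xi)t}$ sets $H'\subseteq H_u$ of size at least $(1-\xi)t$. Each such set satisfies $\kappa_\eta L(1+b/|H'|)\le\theta b$. Since $u$ fits its own record, one of the two events of Lemma 2.5 occurs for one of these records and sets. The probability is at most
$$2^{S+h_2(\xi)t}\cdot3n^22^{-L}=3n^22^{-S}=o(1).$$

*Case 4: at most $\theta b$ positions of $T_u$ are rigid, and $u^\uparrow$ is one of them.* Let $\mathcal E$ be the event that $G$ is valid, the chord is absent, and at most $\theta b$ positions of $T_u$ are rigid. Swap $u^\uparrow$ with any $v\in T_u$, in both $G$ and $\sigma$. This preserves the distribution conditioned on the absence of the chord. It also preserves the network seen by the algorithm and the identifiers in the subtree of $u$ and in $Q$. Hence it preserves the conditional distribution of $H'_u$.

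So $\Pr[\mathcal E\text{ and }v\text{ is rigid}]$ is the same for all $b$ positions $v\in T_u$. These probabilities sum to at most $\theta b$, so each is at most $\theta$.

*Case 5: $u^\uparrow$ is not rigid, but $u$ is not free.* By Fact 5.2 this has probability at most $\eta$. ∎

### 5.3 Proof of Theorem 1.2

We choose the constants from the root downward. Let $e_1=1/100$. For $j=1,\dots,r$, put $\eta_j=e_j/5$, choose $\xi_j\in(0,\frac12]$ with $3\kappa_{\eta_j}h_2(\xi_j)\le e_j/5$, and put $e_{j+1}=e_j\xi_j/5$. Then set
$$C=\max_{j\le r}\frac{30\kappa_{\eta_j}}{e_j},\qquad\delta=\frac{e_r}{10(r+4)},\qquad\beta^{r+1}=\frac1{8(r+4)(2C)^r}.$$
Since $t\le2CS$, the choice of $\beta$ gives
$$K\ge\frac n{(r+4)t^{r-1}}\ge8tS.\tag{2}$$

Suppose that the expected total length of the records is at most $\delta nS$. Applying Lemma 5.3 with $\eta_j,\xi_j$ for $j=r,r-1,\dots,1$ gives $\varepsilon_j\le e_j$. Applying it with $\eta_1,\xi_1$ for $j=0$ gives $\varepsilon_0\le e_1$.

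Call leg $\ell$ *switchable* if it has no chord and both $x_\ell$ and $y_\ell$ are free. The expected number of legs in which $x_\ell$ or $y_\ell$ fails is at most $K/50$. With probability at least $9/10$, there are at most $K/5$ such legs. With probability $1-o(1)$, at least $9K/20$ legs have no chord. By Fact 2.3, the records of $Q$ have expected total length at most $(t/N)\delta nS\le tS/10$.

Consequently, with probability at least $\frac23-\frac2{10}-o(1)\ge\frac13$, all of the following hold.

1. $G$ is connected and all estimates are correct.
2. At least $K/4$ legs are switchable.
3. The records of $Q$ have total length at most $tS$.

Fix $\sigma$, the random bits and all matchings so that the set $\mathcal G$ of graphs with these properties has $\mu(\mathcal G)\ge\frac13$.

Let $G\in\mathcal G_\pi$, and let $A$ be any set of its switchable legs. For each $\ell\in A$, replace the assignments to $E_{x_\ell}$ and $E_{y_\ell}$ by their partners. These two sets share only the chord, and both partners contain it. The sets of different legs are disjoint. So we obtain a well-defined graph $G_A$ in the support of $\mu$.

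In $G_A$, all active positions fit their records, and all other non-exempt positions have unchanged inputs. Thus $G_A\in I(\pi)$.

For fixed $\pi$, the map $(G,A)\mapsto G_A$ is injective. The verdicts in $\pi$ determine the chords of $G$, so $G_A$ determines $A$. The frame has not changed, so the same matchings undo the replacements and recover $G$.

Since $\mu$ is uniform, it follows that $\mu(I(\pi))\ge2^{K/4}\mu(\mathcal G_\pi)$. Lemma 2.2 gives $2^{K/4}/3\le2^{tS}$, which contradicts (2).

The expected total length of the records therefore exceeds $\delta nS$. By (1), some valid input requires $\Omega(n^{1+1/(r+1)}/\log n)$ words in expectation. The bound for NCC follows as in Theorem 1.1. ∎

## A Standard Estimates

1. *Hoeffding's inequality.* A sum of $m$ independent $\{0,1\}$ variables deviates from its mean by at least $xm$ with probability at most $2e^{-2x^2m}$.
2. *Binary entropy.* For $0\le x\le\frac12$, we have $h_2(\frac12+x)\le1-2x^2$.
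3. *Binomial sums.* For $0<\xi\le\frac12$, we have $\sum_{j\le\xi m}\binom mj\le2^{h_2(\xi)m}$. For $1\le k\le n$, we have $\sum_{j\le k}\binom nj\le(en/k)^k\le2^{2\sqrt{nk}}$, where the last step uses $\log(ex)\le2\sqrt x$ for $x\ge1$.
4. *Binomial modes.* If a binomial variable with $m$ trials has an integer mean, that mean is a most likely value. It therefore has probability at least $1/(m+1)$.
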